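# The Sample Complexity of Contextual Optimization with Nearly Isometric Flows of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flows have been proposed to extend Gaussian mixture models for contextual optimization to general distributions. We determine how much data this extension costs. Let the $Q$-dimensional context be the image of a latent Gaussian mixture under an unknown bijection that changes distances by a factor of at most $e^{\delta}$, with $\delta\le1$. Assume that the mixture has boundedly many well-conditioned components with bounded means, that the loss and the rest of the flow are Lipschitz, and that the compact decision set and the target regret are fixed. Then $Q^{C}\exp(CQe^{-c/\delta})$ samples suffice. For $\delta\le c/\log Q$, polynomial regression attains the target in polynomial time without learning the flow. Conversely, once $\delta$ exceeds a constant multiple of $1/\log Q$, a scalar newsvendor problem needs $\exp(Qe^{-C_0/\delta})$ samples to reach regret $1/4$, even when the base distribution is a single known Gaussian. The lower bound persists for smooth autoregressive flows, up to a polylogarithmic factor in the exponent. Thus, for small $\delta$ above this threshold, the logarithm of the sample complexity is $Q\exp(-\Theta(1/\delta))$. The curse of dimensionality returns at a distortion that tends to zero with the dimension.

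## 1. Introduction

Orders, portfolios and energy commitments are usually chosen after some side information has been seen. In contextual optimization, a decision maker observes a context $s\in\mathbb R^Q$ and wishes to solve
$$
\min_{x\in\mathcal X}\ \mathbb E[\ell(x,\xi)\mid s]. \tag{1}
$$
The joint law of the context and the uncertain parameter $\xi$ is known only through $N$ observations. When $Q$ is large, the main question is which assumptions keep $N$ manageable.

Yoon et al. (2025) address this question in two steps. They first model $(s,\xi)$ by a Gaussian mixture (GM), which has explicit conditional laws and can be learned from polynomially many samples. They then pass the mixture through a separable normalizing flow, which enlarges the model and keeps conditional sampling easy. Their Theorem 2 shows that an accurate fit of the joint law gives accurate conditional laws. It leaves open how many samples are needed for such a fit, or merely for a good decision. In particular, it does not say whether the second step preserves the advantage of the first.

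There is good reason to expect that it does, at least for well-conditioned flows. Under a Gaussian law, a Lipschitz function is within $\varepsilon$ of a polynomial of degree $O(\varepsilon^{-2})$. Lipschitz regression at a fixed accuracy therefore needs only $Q^{O(1)}$ samples. A bi-Lipschitz flow preserves concentration of measure, and it preserves the metric entropy of Lipschitz functions up to a change of scale. A nearly isometric flow preserves both almost exactly.

We show that this expectation is wrong, and we locate the point where it fails. Let $\delta$ be the logarithm of the bi-Lipschitz constant of the map that generates the context. Our results are as follows. They hold under Assumptions (A)–(C) below, with the target regret and all parameters other than the dimensions and $\delta$ held fixed.

1. **An upper bound for every distortion $\delta\le1$.** We show that $Q^C\exp(CQe^{-c/\delta})$ samples suffice. The mixture needs no separation and no lower bound on its weights. For $\delta\le c/\log Q$, the method reduces to polynomial regression and runs in polynomial time.

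2. **A lower bound of the same form.** For $2C_0/\log Q\le\delta\le1$, we construct newsvendor problems in which the context explains half of the variance of demand. Yet no procedure with $\exp(Qe^{-C_0/\delta})$ samples does appreciably better than ignoring the context.

3. **Autoregressive flows.** The lower bound holds for a single smooth, increasing, triangular map, with a polylogarithmic loss in the exponent. For such flows, polynomially many samples suffice if $\delta\log Q\to0$, and $\exp(Q^{1-o(1)})$ are necessary if $\delta\log Q\to\infty$.

4. **Polynomial approximation.** Dimension-free approximation of Lipschitz functions by polynomials fails for images of the Gaussian law whose distortion tends to zero.

### 1.1 Literature Review

**Contextual optimization.** Bertsimas and Kallus (2020) analyze local averaging methods for (1), and Sadana et al. (2025) survey the field. The classical nonparametric lower bounds (Stone 1982) fix $Q$ and let the error tend to zero. They do not imply exponential sample complexity at a fixed error, as Gaussian contexts show. Our model is that of Yoon et al. (2025), with quantitative conditions on the flow. Without a flow, polynomial sample complexity follows from Ashtiani et al. (2018).

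**Normalizing flows.** Lipschitz constraints are a standard way to obtain stable invertible networks (Behrmann et al. 2019). Iske and Schönlieb (2026) study the expressivity of bi-Lipschitz flows. Irons et al. (2022) give convergence rates for smooth triangular flows in fixed dimension. Chen et al. (2022) prove computational lower bounds for learning simple generative models. Our lower bound is information-theoretic and concerns one scalar decision. For the class studied here, we know of no earlier superpolynomial lower bound at a fixed error.

**Polynomial approximation.** Learning by low-degree regression under Gaussian inputs is well established (Klivans et al. 2008). Bizeul and Klartag (2025) study Lipschitz regression under log-concave laws, and Bizeul (2027) proves the Gaussian approximation rate for all strongly log-concave laws. Gatmiry et al. (2024) and Chen et al. (2024) approximate the scores of Gaussian mixtures cluster by cluster, and we also argue cluster by cluster. Matching the expected derivatives of a polynomial is the classical Appell construction. Liu and Li (2022) combine polynomials of this kind with the Poincaré inequality.

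**Near isometries.** The midpoint inequality in Lemma 1 and the slow spiral in Lemma 2(a) go back to John (1961); see Benyamini and Lindenstrauss (2000, Chapter 14). A near isometry of the unit ball is within $O(\delta\log Q)$ of an isometry (Kalton 2003), and the logarithm is necessary (Matoušková 2002). Our threshold is a statistical counterpart of these results. The autoregressive construction uses the logarithmic growth of the triangular truncation of the Hilbert matrix (Kwapień and Pełczyński 1970). Spreading a message thinly over many coordinates is an idea from watermarking (Cox et al. 1997).

### 1.2 Paper Structure and Notation

Section 2 states the model and the upper bound. Section 3 gives the lower bound and its consequences. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The $L^q$ norm of a tensor field uses the Frobenius norm. The Jacobian of $H$ is $\mathrm DH$, and TV denotes total variation distance.

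## 2. Contextual Stochastic Optimization with Flows of Mixture Models

### 2.1 Separable Flows with Bounded Distortion

Let $Q\ge2$. A latent vector $(z,\zeta)\in\mathbb R^{Q}\times\mathbb R^R$ has law $\sum_{k=1}^Kp_k\,\mathbb N(\mu^k,\Sigma^k)$. We observe its image under a separable flow,
$$
(s,\xi)=\bigl(H(z),\,F(\zeta;z)\bigr).
$$
A bijection $H$ of $\mathbb R^Q$ has *distortion* $\delta$ if
$$
e^{-\delta}\|z-z'\|\le\|H(z)-H(z')\|\le e^{\delta}\|z-z'\|\qquad\text{for all }z,z'.
$$
We make three assumptions.

**(A)** $\|\mu^k\|\le\gamma$ and $\alpha I\preceq\Sigma^k\preceq\beta I$ for all $k$, where $\alpha>0$.

**(B)** $H$ has distortion $\delta\in(0,1]$ and $\|H(0)\|\le Q$. The map $F$ is $L$-Lipschitz in $(\zeta,z)$.

**(C)** $\mathcal X$ is a compact subset of a Euclidean space, and $\ell$ is $1$-Lipschitz in each argument.

The decision maker knows $\ell$, $\mathcal X$ and these bounds, but knows neither the mixture nor the flow. The regret of a policy $\pi:\mathbb R^Q\to\mathcal X$ is
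$$
\mathbb E\,\ell(\pi(s),\xi)-\mathbb E\min_{x\in\mathcal X}\mathbb E[\ell(x,\xi)\mid s].
$$
Let $N^\star(Q,\delta,\varepsilon)$ be the smallest number of independent observations from which some procedure attains expected regret at most $\varepsilon$ under every such model.

### 2.2 Approximation Quality

**Theorem 1.** *Under Assumptions (A)–(C), for each $\varepsilon>0$ there are $C,c>0$, depending only on $K,\alpha,\beta,\gamma,L,\mathcal X$ and $\varepsilon$, such that*
$$
N^\star(Q,\delta,\varepsilon)\le Q^{C}\exp\bigl(C\,Q\,e^{-c/\delta}\bigr).
$$
*If $\delta\le c/\log Q$, least squares regression on polynomials in $s$ of degree at most $C$ attains expected regret at most $\varepsilon$. It uses at most $Q^C$ samples, loss evaluations and arithmetic operations.*

The proof rests on three propositions. Write $\mathbb N_k=\mathbb N(\mu_k,\Sigma_k)$ for the law of $z$ in component $k$, and $\tilde k$ for the random component label. The first proposition says that polynomial regression tolerates a flow close to the identity, even though such a flow can move points a distance of order $\sqrt Q$.

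**Proposition 1.** *Fix $K,\alpha,\beta,\gamma$ and $L',\eta>0$. There are an integer $m\ge2$ and a number $\lambda>0$ for which the following holds in every dimension. Let the mixture satisfy (A), let $\varphi_1,\dots,\varphi_K$ be $L'$-Lipschitz and bounded by $L'$, and put $\varphi(z)=\mathbb E[\varphi_{\tilde k}(z)\mid z]$. Suppose that*
$$
G(z)=z+g(z)+e(z),\qquad \operatorname{Lip}(g)\le\lambda,\qquad \max_k\|e\|_{L^m(\mathbb N_k)}\le\lambda .
$$
*Then some polynomial $P$ of degree at most $m$ satisfies $\mathbb E\,(P(G(z))-\varphi(z))^2\le\eta$.*

A near isometry need not be close to any affine map in this sense. However, its increments change slowly from place to place, so a blurred version of the map determines them approximately. For $\rho>0$, define
$$
H_\rho(z)=\mathbb E\,H\bigl(z+\rho\,W/\sqrt Q\bigr),\qquad W\sim\mathbb N(0,I).
$$

**Proposition 2.** *Let $H$ have distortion $\delta\le1$. Let $\hat H$ either have distortion $\delta$ or be affine with singular values in $[1/4,4]$. Suppose that $\tau\in(0,1/2)$ and $\rho>0$ satisfy*
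$$
\delta\log(2+\rho/\tau)\le\tau\qquad\text{or}\qquad\rho\le\tau, \tag{2}
$$
*and that $\Omega=\{z:\|H_\rho(z)-\hat H_\rho(z)\|\le\tau^2\}$ is nonempty. Then $\hat H^{-1}(H(z))=z+g(z)+e(z)$, where, for an absolute constant $C_1$,*
$$
\operatorname{Lip}(g)\le C_1\tau,\qquad \|e(z)\|\le C_1\bigl(\tau+\operatorname{dist}(z,\Omega)\bigr).
$$

Condition (2) permits a blurring radius $\rho=e^{c/\delta}$. At that radius, $H_\rho$ is close to a polynomial of degree about $Q/\rho^2$, which explains the exponent in Theorem 1.

**Proposition 3.** *Fix a sufficiently small $\tau>0$. There are $C,c>0$, depending only on $\tau,K,\alpha,\beta,\gamma$, such that for each $Q$ and $\delta\in(0,1]$, some $\rho$ satisfies (2) and has the following property.*

*(i) If $\delta\le2c/\log Q$, then every model satisfying (A) and (B) admits an affine $\hat H$, with singular values in $[1/4,4]$, for which $\min_k\mathbb N_k(\Omega)\ge1-\tau$.*

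*(ii) If $\delta>2c/\log Q$, there is a finite family $\mathcal H$ of maps of distortion $\delta$, with $\log|\mathcal H|\le Q^C\exp(CQe^{-c/\delta})$, such that every such model admits $\hat H\in\mathcal H$ with $\min_k\mathbb N_k(\Omega)\ge1-\tau$.*

These results lead to the following procedure. Fix $x_0\in\mathcal X$ and let $\ell_0(x,\xi)=\ell(x,\xi)-\ell(x_0,\xi)$. This centered loss is bounded by $\operatorname{diam}\mathcal X$ and has the same regret as $\ell$.

> **Algorithm 1: Polynomial regression after a coarse inverse flow**
>
> 1. Choose an $\varepsilon/4$-net $\mathcal X_0$ of $\mathcal X$, and split the sample in half. If $\delta\le 2c/\log Q$, let $\mathcal H$ contain only the identity. Otherwise use the family in Proposition 3(ii).
> 2. For each $\hat H\in\mathcal H$ and $x\in\mathcal X_0$, use the first half to regress $\ell_0(x,\xi)$ on polynomials of degree at most $m$ in $\hat H^{-1}(s)$. Truncate the fits at $\pm\operatorname{diam}\mathcal X$.
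> 3. Let $\pi_{\hat H}(s)$ minimize the fitted cost over $\mathcal X_0$.
> 4. Return the policy $\pi_{\hat H}$ with the smallest average loss on the second half.

**Remark 1.** Our proof of Proposition 1 argues by subsequences, so the constants in Theorem 1 are not explicit. The search over $\mathcal H$ in case (ii) is not efficient, and there we claim only a sample bound.

## 3. Limits of Flow-Based Generalization

### 3.1 A Lower Bound for the Newsvendor Problem

Consider a newsvendor with unit holding and stock-out costs, with order and demand measured from a nominal level:
$$
R=1,\qquad\mathcal X=[-1,1],\qquad\ell(x,\xi)=|x-\xi|. \tag{3}
$$
A map $H$ is *autoregressive* if each $H_i$ depends only on $z_1,\dots,z_i$ and is strictly increasing in $z_i$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $2C_0/\log Q\le\delta\le1$ and*
$$
N\le\exp\bigl(Qe^{-C_0/\delta}\bigr).
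$$
*Take $R=1$ and $F(\zeta;z)=\zeta$. There are a fixed centered Gaussian base, with $z\sim\mathbb N(0,I)$ and covariance eigenvalues in $[1/3,3]$, and a random smooth diffeomorphism $H$ satisfying (B), such that:*

*(i) For every $H$, the law of $\xi$ given $s$ is $\mathbb N(\mu_H(s),1)$, where $\mu_H$ is $e^\delta$-Lipschitz and $\mu_H(s)\sim\mathbb N(0,1)$.*

*(ii) Averaged over $H$, the joint law of $N$ observations and a further pair $(s,\xi)$ is within TV distance $1/200$ of a law in which $\xi\sim\mathbb N(0,2)$ is independent of $s$ and the observations jointly.*

*(iii) For problem (3), every procedure has expected regret greater than $1/4$ for some $H$.*

*If $N\le\exp\bigl(Qe^{-C_0/\delta}/(\log Q)^{C_0}\bigr)$, then $H$ can also be taken autoregressive.*

The theorem applies to all data-driven procedures, including distributionally robust and decision-focused ones. Together with Theorem 1, it gives our main conclusion.

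**Corollary 1.** *Consider problem (3) with fixed $K\ge1$, $\alpha\le1/3$, $\beta\ge3$, $\gamma\ge0$, $L\ge1$ and $\varepsilon\in(0,1/4]$. There are $c',\bar\delta>0$ such that, whenever $2C_0/\log Q\le\delta\le\bar\delta$,*
$$
Q\,e^{-C_0/\delta}\ \le\ \log N^\star(Q,\delta,\varepsilon)\ \le\ Q\,e^{-c'/\delta}.
$$

### 3.2 Hiding a Covariate

We describe the construction informally before turning to its consequences. Demand depends on one latent coordinate $a$. The other coordinates form a *key* $u$ and a *carrier* $y\in\mathbb R^M$. Let
$$
f(u,y)=\frac1\nu\sqrt{\frac2M}\,\sum_{j=1}^M\sin\bigl(\nu y_j+\theta_j(u)\bigr),\qquad 1\ll\nu\ll\sqrt M,
$$
where $\theta$ is a random Lipschitz function. At a typical point, $\nabla_yf$ has length close to one and turns slowly. Geometrically, $f$ therefore behaves like an additional Euclidean coordinate. Statistically it does not, because its standard deviation is only about $1/\nu$.

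The flow makes a quarter turn in the $(a,f)$ plane. Afterwards the coordinate $a$ contains almost nothing, and its former value is stored in $f$. Reading that value requires the phases $\theta(u)$ at the new key, and exponentially many past observations reveal almost nothing about them.

The turn must be undone far from the origin, where the curvature of $f$ matters. Doing so with distortion $\delta$ takes a spiral of radius $e^{O(1/\delta)}$. For an autoregressive flow, we replace the quarter turn by many small triangular steps.

### 3.3 Consequences for Model Fitting and Polynomial Approximation

**Corollary 2.** *Let $2C_0/\log Q\le\delta\le1$.*

*(i) For every estimator $\hat{\mathbb P}$ based on at most $\exp(Qe^{-C_0/\delta})$ observations, some model $\mathbb P$ in Theorem 2 has $\mathbb E\,\mathrm{TV}(\hat{\mathbb P},\mathbb P)>1/16$.*

*(ii) There are a smooth $H$ of distortion $\delta$ and an $e^\delta$-Lipschitz function $\varphi:\mathbb R^Q\to[-1,1]$ with the following property. Under the law of $H(z)$, $z\sim\mathbb N(0,I)$, every polynomial of degree at most $Qe^{-C_0/\delta}/(4\log Q)$ is at $L^2$ distance at least $1/6$ from $\varphi$.*

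By part (i) and Pinsker's inequality, the small Kullback–Leibler error assumed in Theorem 2 of Yoon et al. (2025) cannot be guaranteed with so few samples. The laws in part (ii) satisfy the Gaussian Poincaré and log-Sobolev inequalities up to a factor $e^{2\delta}$, which may tend to one. Those inequalities therefore cannot replace strong log-concavity in the theorem of Bizeul (2027).

**Remark 2.** The difficulty lies in the unknown law of the context. Suppose that $K=1$ and that the decision maker is given any $O(1)$-bi-Lipschitz map $\hat H$ carrying $\mathbb N(0,I)$ exactly to that law. Each conditional cost is then a Lipschitz function of the Gaussian vector $\hat H^{-1}(s)$. Polynomial regression in this vector needs only $Q^{O(1)}$ samples at a fixed regret.

## 4. Concluding Remarks

Within the model studied here, flows retain the polynomial sample complexity of Gaussian mixtures up to distortion of order $1/\log Q$. Beyond that point, the worst-case cost is exponential in an effective dimension $Q\exp(-\Theta(1/\delta))$. Fixed bi-Lipschitz bounds and an autoregressive structure are thus not enough to avoid the curse of dimensionality. Guarantees for flows used in practice must rest on something further, such as a bound on network size.

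Our constants in the two exponents do not match, and the one in the upper bound depends on $\varepsilon$. We do not know whether there is a single critical value of $\delta\log Q$ for all small $\varepsilon$. The hard examples also rely on rotation, so it is natural to ask whether strongly monotone Lipschitz flows remain tractable at constant distortion.

## References

Ashtiani H, Ben-David S, Harvey N, Liaw C, Mehrabian A, Plan Y (2018) Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. *NeurIPS*.

Behrmann J, Grathwohl W, Chen RTQ, Duvenaud D, Jacobsen JH (2019) Invertible residual networks. *ICML*.

Benyamini Y, Lindenstrauss J (2000) *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS.

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Sci.* 66.

Bizeul P (2027) Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

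Bizeul P, Klartag B (2025) Entropy and learning of Lipschitz functions under log-concave measures. Preprint.

Chen S, Kontonis V, Shah K (2024) Learning general Gaussian mixtures with efficient score matching. Preprint.

Chen S, Li J, Li Y (2022) Learning (very) simple generative models is hard. arXiv:2205.16003.

Cox IJ, Kilian J, Leighton FT, Shamoon T (1997) Secure spread spectrum watermarking for multimedia. *IEEE Trans. Image Process.* 6.

Gatmiry K, Kelner J, Lee H (2024) Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Györfi L, Kohler M, Krzyżak A, Walk H (2002) *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Irons NJ, Scetbon M, Pal S, Harchaoui Z (2022) Triangular flows for generative modeling: Statistical consistency, smoothness classes, and fast rates. *AISTATS*.

Iske M, Schönlieb CB (2026) Expressivity of bi-Lipschitz normalizing flows: A score-based diffusion perspective. arXiv:2605.06172.

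Janson S (1997) *Gaussian Hilbert Spaces*. Cambridge University Press.

John F (1961) Rotation and strain. *Comm. Pure Appl. Math.* 14.

Kalton NJ (2003) A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131.

Klivans A, O'Donnell R, Servedio R (2008) Learning geometric concepts via Gaussian surface area. *FOCS*.

Kwapień S, Pełczyński A (1970) The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.

Liu A, Li J (2022) Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Matoušková E (2002) Almost isometries of balls. *J. Funct. Anal.* 190.

Pisier G (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Sadana U, Chenreddy A, Delage E, Forel A, Frejinger E, Vidal T (2025) A survey of contextual optimization methods for decision-making under uncertainty. *European J. Oper. Res.* 320.

Sirazhdinov SKh, Mamatov M (1962) On convergence in the mean for densities. *Theory Probab. Appl.* 7.

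Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Yoon Y, Dai L, Hanasusanto GA, Ho CP, Wang Y (2025) Data-driven contextual optimization with Gaussian mixtures: Flow-based generalization, robust models, and multistage extensions. arXiv:2509.14557.

## Appendix A: Proofs of Section 2

We use the following standard facts (Pisier 1986, Janson 1997). Let $z\sim\mathbb N(\mu,\Sigma)$ with $\alpha I\preceq\Sigma\preceq bI$. Let $\Psi$ be a locally Lipschitz map of polynomial growth into a Euclidean space, with Hermite components $\Psi_j$.

**(G1)** For $q\ge2$, $\|\Psi-\mathbb E\Psi\|_{L^q}\le C_q\sqrt b\,\|\mathrm D\Psi\|_{L^q}$, where $C_q$ depends only on $q$.

**(G2)** $\sum_jj\|\Psi_j\|_{L^2}^2\le b\,\|\mathrm D\Psi\|_{L^2}^2$.

**(G3)** The operator $T_t\Psi=\sum_je^{-tj}\Psi_j$ is a contraction on $L^\infty$, and from $L^2$ to $L^{1+e^{2t}}$. For a polynomial of degree at most $m$, the $L^q$ norms of the polynomial and all its derivative tensors are at most $C(m,q,\alpha)$ times its $L^2$ norm.

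We also use Theorem 11.3 of Györfi et al. (2002). Let responses be bounded by $B$ and have regression function $\varphi$. The least squares fit from $N$ samples over a linear space $\mathcal F$, truncated at $\pm B$, satisfies
$$
\mathbb E\|\hat\varphi-\varphi\|_{L^2}^2\le O\!\left(\frac{B^2\dim(\mathcal F)(1+\log N)}{N}\right)+8\inf_{f\in\mathcal F}\|f-\varphi\|_{L^2}^2. \tag{4}
$$

**Proof of Proposition 1.** Suppose the claim fails. Then for every $j\ge2$ there is an instance, in some dimension, that violates it with $m=j$ and $\lambda=1/j$. Asymptotic notation in this proof refers to $j\to\infty$. An estimate on a random variable *on $\mathbb N$* means an estimate in $L^q(\mathbb N)$ for every fixed finite $q$. By Hölder's inequality, such estimates may be multiplied. In particular, $e=o(1)$ on each $\mathbb N_k$. Put $G_0(z)=z+g(z)$.

Discard components of weight zero, and let $d_{kl}=\|\Sigma_k-\Sigma_l\|_F$. Pass to a subsequence along which the number of components is constant and each $d_{kl}$ is bounded or tends to infinity. Boundedness of $d_{kl}$ is an equivalence relation, whose classes we call clusters. We will approximate $\varphi$ on each cluster and then join the approximations.

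*Step 1: A polynomial in the latent variable.* Fix a cluster $A$ and an index $k_A\in A$. Define
$$
\Sigma_A=\Sigma_{k_A}+\sum_{k\in A}(\Sigma_k-\Sigma_{k_A})_+,\qquad\mathbb N_A=\mathbb N(0,\Sigma_A),
$$
where the subscript $+$ denotes the positive part. For $k\in A$, we have $\Sigma_k\preceq\Sigma_A\preceq(K+1)\beta I$ and $\|\Sigma_A-\Sigma_k\|_F=O(1)$.

Choose coordinates in which $\mathbb N_A$ is standard and $\mathbb N_k$ has means $b_i$ and diagonal covariance with entries $1-\epsilon_i$. The numbers $\epsilon_i\ge0$ are bounded away from one, and $\sum_i(\epsilon_i^2+b_i^2)=O(1)$. For $q\ge1$,
$$
\int\Bigl(\frac{d\mathbb N_k}{d\mathbb N_A}\Bigr)^qd\mathbb N_A
=\prod_i\frac{(1-\epsilon_i)^{(1-q)/2}}{(1+(q-1)\epsilon_i)^{1/2}}\exp\frac{q(q-1)b_i^2}{2(1+(q-1)\epsilon_i)}=O(1), \tag{5}
$$
because the terms linear in $\epsilon_i$ cancel in the logarithm. Hence estimates on $\mathbb N_A$ also hold on $\mathbb N_k$ for $k\in A$.

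The function $\varphi_A(z)=\mathbb E[\varphi_{\tilde k}(z)\mid z,\ \tilde k\in A]$ is bounded by $L'$. Differentiating the posterior weights gives
$$
\|\nabla\varphi_A(z)\|\le L'+L'\max_{k,l\in A}\bigl\|\Sigma_k^{-1}(z-\mu_k)-\Sigma_l^{-1}(z-\mu_l)\bigr\|,
$$
which is $O(1)$ on $\mathbb N_A$.

Let $T_t$ refer to $\mathbb N_A$. By (G2), $\|\varphi_A-T_t\varphi_A\|_{L^2(\mathbb N_A)}^2=O(t)$. This difference is bounded by $2L'$, so its $L^4(\mathbb N_A)$ norm is $O(t^{1/4})$. By (5), so is its $L^2(\mathbb N_k)$ norm.

Let $p_A$ be the Hermite truncation of $T_t\varphi_A$ at degree $m_0$. Applying (G3) to $T_{t/2}$ shows that $T_t\varphi_A-p_A$ has norm at most $L'e^{-tm_0/2}$ in $L^{1+e^t}(\mathbb N_A)$. Since $1+e^t>2$, (5) applies again. We can therefore choose $t$ and then $m_0$, independently of $j$ and $A$, so that
$$
\|p_A-\varphi_A\|_{L^2(\mathbb N_k)}^2\le\eta/2\qquad(k\in A). \tag{6}
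$$
By (G3), $p_A$ and all its derivative tensors are $O(1)$ on $\mathbb N_A$.

*Step 2: Transfer to the observed variable.* Let $P_A$ be the polynomial of degree at most $m_0$ with
$$
\mathbb E_{\mathbb N_A}(\nabla^iP_A)(G_0(z))=\mathbb E_{\mathbb N_A}\nabla^ip_A(z),\qquad0\le i\le m_0.
$$
These equations determine its coefficients successively, starting from the top degree.

The tensor field $\Psi^{(i)}=(\nabla^iP_A)\circ G_0-\nabla^ip_A$ has mean zero. Its derivative is $\Psi^{(i+1)}\mathrm DG_0+\nabla^{i+1}p_A\,\mathrm Dg$. Thus (G1) gives
$$
\|\Psi^{(i)}\|_{L^q(\mathbb N_A)}=O\bigl(\|\Psi^{(i+1)}\|_{L^q(\mathbb N_A)}+\lambda\bigr).
$$
Since $\Psi^{(m_0+1)}=0$, every $\Psi^{(i)}$ is $o(1)$ on $\mathbb N_A$. In particular, every $(\nabla^iP_A)\circ G_0$ is $O(1)$ there. Taylor expansion about $G_0(z)$ now gives
$$
P_A\circ G=p_A+o(1)\quad\text{on }\mathbb N_k,\quad k\in A. \tag{7}
$$

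For $l\notin A$, couple $z=\Sigma_A^{1/2}W$ and $z'=\mu_l+\Sigma_l^{1/2}W$. The matrix square root is Lipschitz in Frobenius norm on $\{\Sigma\succeq\alpha I\}$. Hence $G(z')-G_0(z)$ is $O(d_{k_Al})$ in every $L^q$. The same Taylor expansion gives
$$
P_A\circ G=O(d_{k_Al}^{\,m_0})\quad\text{on }\mathbb N_l,\quad l\notin A. \tag{8}
$$

*Step 3: Separating the clusters.* Let $\Gamma_i$ be the covariance of $G_0$ under $\mathbb N_i$. We claim that
$$
\|(\Gamma_i-\Gamma_k)-(\Sigma_i-\Sigma_k)\|_F=O\bigl(\lambda(1+d_{ik})\bigr). \tag{9}
$$
Couple $z_i=\mu_i+\Sigma_i^{1/2}W$, and let $X_i=G_0(z_i)-\mathbb EG_0(z_i)$. Then
$$
\Gamma_i-\Gamma_k=\mathbb E[(X_i-X_k)X_i^\top]+\mathbb E[X_k(X_i-X_k)^\top].
$$
Expand $G_0=\mathrm{Id}+g$. The terms without $g$ sum to $\Sigma_i-\Sigma_k$. To each other term apply $\|\mathbb E\,UV^\top\|_F\le\|U\|_{L^2}\|\mathbb E\,VV^\top\|^{1/2}$, with the difference as $U$. We have
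$$
\|z_i-z_k\|_{L^2}=O(1+d_{ik}),\qquad\|g(z_i)-g(z_k)\|_{L^2}=O(\lambda(1+d_{ik})),
$$
and (G2) gives $\operatorname{Cov}g(z_i)\preceq\lambda^2\beta I$. This proves (9).

Let $\Pi$ project onto the orthogonal complement of the vectors $\mathbb EG_0(z_i)$, of which there are at most $K$. For $k$ and $l$ in different clusters, set
$$
S=\frac{\Pi(\Sigma_l-\Sigma_k)\Pi}{d_{kl}},\qquad
q_{kl}(x)=\frac{x^\top Sx-\langle S,\Gamma_k\rangle}{\langle S,\Gamma_l-\Gamma_k\rangle}.
$$
Here $\|S\|_F\le1$ and $\|\Pi(\Sigma_l-\Sigma_k)\Pi\|_F^2\ge d_{kl}^2-2K\beta^2$. By (9), the denominator is $(1+o(1))d_{kl}$.

On each $\mathbb N_i$, the vector $SG_0$ is centered and its Jacobian has Frobenius norm at most $2$. Two applications of (G1) give $SG_0=O(1)$ and then $G_0^\top SG_0=\langle S,\Gamma_i\rangle+O(1)$. Replacing $G_0$ by $G$ changes the quadratic form by $o(1)$. It follows that
$$
q_{kl}\circ G=
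\begin{cases}
o(1)&\text{on }\mathbb N_i\text{ for }i\text{ in the cluster of }k,\\
1+O(1/d_{kl})&\text{on }\mathbb N_l,\\
O(1+d_{ki}/d_{kl})&\text{on every }\mathbb N_i.
\end{cases}
$$

*Step 4: Joining the polynomials.* List the indices outside $A$ as $l_1,l_2,\dots$ in increasing order of $d_{k_Al}$. Define
$$
\chi_A=\prod_i(1-q_{k_Al_i})^{2^{i-1}(m_0+1)}.
$$
On the components of $A$, we have $\chi_A\circ G=1+o(1)$.

On $\mathbb N_{l_i}$, put $d=d_{k_Al_i}$. The base of the $i$th factor is $O(1/d)$, the earlier bases are $O(d)$, and the later ones are $O(1)$. The $i$th exponent exceeds the sum of the earlier ones by $m_0+1$. Thus $\chi_A\circ G=O(d^{-m_0-1})$ on $\mathbb N_{l_i}$.

The degree of $P=\sum_A\chi_AP_A$ is bounded independently of $j$. By (7) and (8), $P\circ G=p_A+o(1)$ on each component of each cluster $A$. Writing $A(\tilde k)$ for the cluster of $\tilde k$, (6) gives
$$
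\mathbb E\bigl(P(G(z))-\varphi_{A(\tilde k)}(z)\bigr)^2\le\eta/2+o(1).
$$
Since $\mathbb E[\varphi_{A(\tilde k)}(z)\mid z]=\varphi(z)$, Jensen's inequality gives the same bound with $\varphi$ in place of $\varphi_{A(\tilde k)}$. This is a contradiction for large $j$. ∎

The proof of Proposition 2 uses the following form of John's rigidity estimate.

**Lemma 1.** *If $H$ has distortion $\delta\le1$, then for all $z,w$ and $h\ne0$,*
$$
\bigl\|H(z+w+h)-H(z+w)-H(z+h)+H(z)\bigr\|=O\Bigl(\delta\|h\|\log\bigl(2+\|w\|/\|h\|\bigr)\Bigr),
$$
*with an absolute implied constant.*

**Proof of Lemma 1.** We first show that
$$
\|H(z+h)+H(z-h)-2H(z)\|=O(\delta\|h\|). \tag{10}
$$
By translation and scaling, assume $z=0$, $\|h\|=1$ and $H(\pm h)=\pm b$. Then $\|b\|\le e^\delta$. Let $v=H(0)$, which we may assume is nonzero. Since $H$ is onto, some $y$ has $H(y)=-v/\|v\|$, and $\|y\|\ge e^{-\delta}(1+\|v\|)$. The parallelogram law gives
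$$
2\|y\|^2+2=\|y-h\|^2+\|y+h\|^2\le e^{2\delta}(2+2\|b\|^2).
$$
Hence $(1+\|v\|)^2\le e^{2\delta}(e^{2\delta}+e^{4\delta}-1)=1+O(\delta)$, which proves (10).

Put $\Delta_i(z)=2^{-i}(H(z+2^ih)-H(z))$. By (10), $\|\Delta_{i+1}(z)-\Delta_i(z)\|=O(\delta\|h\|)$ for every $z$. Let $r\ge0$ be the least integer with $2^r\|h\|\ge\|w\|$. The parallelogram with vertex $z$ and sides $w$ and $2^rh$ has two diagonals with a common midpoint. Applying (10) to both gives $\|\Delta_r(z+w)-\Delta_r(z)\|=O(\delta\|h\|)$. Summing over scales yields $\|\Delta_0(z+w)-\Delta_0(z)\|=O((r+1)\delta\|h\|)$. ∎

**Proof of Proposition 2.** All constants here are absolute. The map $G=\hat H^{-1}\circ H$ is $O(1)$-Lipschitz. Blurring changes each of $H$ and $\hat H$ by $O(\rho)$, so $\|G(z)-z\|=O(\rho+\tau^2)$ on $\Omega$. If $\rho\le\tau$, the claim follows with $g=0$.

Otherwise let $z,z+h\in\Omega$ with $\|h\|\ge\tau$, and write $\approx$ for equality up to $O(\tau\|h\|)$. Then
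$$
\begin{aligned}
H(z+h)-H(z)&\approx H_\rho(z+h)-H_\rho(z)\approx\hat H_\rho(z+h)-\hat H_\rho(z)\\
&\approx\hat H(z+h)-\hat H(z)\approx\hat H(G(z)+h)-\hat H(G(z)).
\end{aligned}
$$
The first and third steps use Lemma 1 with $w=\rho W/\sqrt Q$, Jensen's inequality and (2). The second uses the definition of $\Omega$. The fourth uses Lemma 1 with $w=G(z)-z$. When $\hat H$ is affine, the last two steps are identities.

Since $\hat H\circ G=H$, we obtain $\hat H(G(z+h))\approx\hat H(G(z)+h)$, and hence $G(z+h)\approx G(z)+h$. Thus $G-\mathrm{Id}$ is $O(\tau)$-Lipschitz on a maximal $\tau$-separated subset $\Omega'$ of $\Omega$.

By Kirszbraun's theorem, this restriction extends to a map $g$ on $\mathbb R^Q$ with the same Lipschitz constant. The remainder $e=G-\mathrm{Id}-g$ is $O(1)$-Lipschitz and vanishes on $\Omega'$. Finally, $\operatorname{dist}(z,\Omega')\le\tau+\operatorname{dist}(z,\Omega)$. ∎

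**Proof of Proposition 3.** Write $\sigma=\rho/\sqrt Q$.

*(i)* Gaussian integration by parts gives $\|\mathrm D^2H_\rho(z)[h,h]\|\le e^\delta\|h\|^2/\sigma$. Take $\sigma=2(1+\gamma^2+\beta Q)/\tau^3$, and let $\hat H$ be the first-order Taylor polynomial of $H_\rho$ at $0$. Then $\hat H_\rho=\hat H$ and $\mathbb E_{\mathbb N_k}\|H_\rho-\hat H\|\le\tau^3$. Markov's inequality gives $\mathbb N_k(\Omega)\ge1-\tau$.

Since $\log(2+\rho/\tau)=O(\log Q)$, condition (2) holds for all $\delta\le2c/\log Q$ if $c\le\tau/2$ is small enough. For a unit vector $h$, the second derivative bound and Lemma 1 give
$$
\mathrm D\hat H\,h=H(h)-H(0)+O(\tau),
$$
with an absolute constant. For small $\tau$, the singular values of $\mathrm D\hat H$ therefore lie in $[1/4,4]$.

*(ii)* Let $\delta_1=\tau/(2\log(3/\tau))$. Take $\rho=e^{c/\delta}$ if $\delta\le\delta_1$, and $\rho=\tau$ otherwise. In both cases (2) holds, $\tau\le\rho\le\sqrt Q$, and $1/\rho=O(e^{-c/\delta})$.

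Let $z\sim\mathbb N(\mu,\Sigma)$ satisfy the bounds in (A), and let $z'=z+\sigma W$. Then $H_\rho(z)=\mathbb E[H(z')\mid z]$. The squared canonical correlations of $z$ and $z'$ are at most $\beta/(\beta+\sigma^2)$. Conditional expectation therefore maps the $j$th Hermite component of $H(z')$ to that of $H_\rho(z)$, multiplying its squared norm by at most $(\beta/(\beta+\sigma^2))^j$.

By (G2) and $\sigma\le1$, the components of $H_\rho$ above degree $D$ have total squared norm
$$
O\bigl((Q/D)\,e^{-\sigma^2D/(\beta+1)}\bigr).
$$
For $D=\lceil C_2Q\rho^{-2}\log(2+\rho)\rceil$ with a large constant $C_2$, this is at most $(\tau^3/8)^2$. The remaining components lie in a ball of radius $O(Q)$ in a space of dimension $Q\binom{Q+D}{D}$. Moreover,
$$
\log\binom{Q+D}{D}\le D\log(e+eQ/D)=O\bigl(Q\rho^{-2}\log^2(2+\rho)\bigr)=O(Q/\rho).
$$

Fix $K$ such Gaussians. Partition each of the $K$ balls into cells of diameter at most $\tau^3/4$. For each combination of cells that is attained by a map satisfying (B), choose one such map $\hat H$. The logarithm of the number of chosen maps is at most $Q^{O(1)}e^{O(Q/\rho)}$. Every $H$ then has a representative with $\|H_\rho-\hat H_\rho\|_{L^2}\le\tau^3/2$ under all $K$ Gaussians. Each of them gives $\Omega$ probability at least $1-\tau/2$.

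On Gaussians satisfying (A), TV distance is $O(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F)$. They therefore have a $\tau/2$-net in TV of size $\exp(O(Q^2\log Q))$. Let $\mathcal H$ be the union of the chosen maps over all $K$-tuples from this net. It has the required size and property. ∎

**Proof of Theorem 1.** For $x\in\mathcal X_0$, let $\varphi_{x,k}(z)=\mathbb E[\ell_0(x,F(\zeta;z))\mid z,\ \tilde k=k]$. Given $z$ and $k$, the vector $\zeta$ is Gaussian. Its covariance does not depend on $z$, and its mean is $(\beta/\alpha)$-Lipschitz in $z$. Hence $\varphi_{x,k}$ is bounded by $\operatorname{diam}\mathcal X$ and is $2L(1+\beta/\alpha)$-Lipschitz. Because $H$ is invertible,
$$
\mathbb E[\ell_0(x,\xi)\mid s]=\mathbb E[\varphi_{x,\tilde k}(z)\mid z].
$$

Take $m$ and $\lambda$ from Proposition 1 with $\eta=(\varepsilon/(24|\mathcal X_0|))^2$. Apply Propositions 2 and 3 with a parameter $\tau$ to be chosen. Since $\mathbb N_k(\Omega)\ge1/2$, Gaussian concentration bounds $\operatorname{dist}(\cdot,\Omega)$ in $L^{2m}(\mathbb N_k)$ by $O(\sqrt{\beta m})$. This distance vanishes outside a set of probability $\tau$, so Hölder's inequality gives
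$$
\|e\|_{L^m(\mathbb N_k)}=O\bigl(\tau+\sqrt{\beta m}\;\tau^{1/(2m)}\bigr).
$$
Fix $\tau$ so small that this quantity and $C_1\tau$ are at most $\lambda$.

By Proposition 1, each conditional cost is within squared $L^2$ error $\eta$ of a polynomial of degree at most $m$ in $\hat H^{-1}(s)$. If $\hat H$ is affine, this is a polynomial in $s$, so we may replace $\hat H$ by the identity. In either case, Algorithm 1 considers a suitable $\hat H$.

For this map, (4) shows that $Q^{O(1)}$ samples make each expected squared regression error at most $9\eta$. The expected regret of $\pi_{\hat H}$ is then at most
$$
\varepsilon/4+2|\mathcal X_0|\sqrt{9\eta}=\varepsilon/2.
$$
By Hoeffding's inequality for $\ell_0$, the selection step adds $O(\sqrt{\log|\mathcal H|/N})$. The sample bound follows from Proposition 3.

If $\delta\le c/\log Q$, the algorithm only solves $|\mathcal X_0|$ least squares problems with at most $(Q+1)^m$ unknowns each. ∎

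## Appendix B: Proofs of Section 3

All implied constants in this appendix are absolute. We first construct the rotation and the random phases.

Write $w\in\mathbb R^{2n}$ as a sequence of pairs $w_t=(a_t,f_t)$, or as $(a,f)$ with $a,f\in\mathbb R^n$. For a matrix $U$, write the $a$-part of $Uw$ as $U_{aa}a+U_{af}f$.

**Lemma 2.** *Let $0<\delta_0\le1/200$ and $Q\ge3$, and suppose that $\lceil4e^{\pi/(2\delta_0)}\log Q\rceil\le Q$. There are integers $n$ and $\Lambda\ge\max\{n,1/\delta_0\}$, a smooth vector field $V$ on $\mathbb R^{2n}$, a matrix $U$ with singular values in $[1/2,2]$, and a unit vector $\bar a\in\mathbb R^n$ such that:*

1. *$|\langle h,\mathrm DV(w)h\rangle|\le70\delta_0\|h\|^2$ for all $w$ and $h$.*
2. *$\|V\|\le\Lambda$ and $\|\mathrm DV\|\le\log\Lambda$ everywhere.*
3. *The time-one flow of $V$ equals $Uw$ for $\|w\|\le100\sqrt n$.*
4. *$\|U_{aa}\bar a\|\le1/Q$.*

*We can arrange either of the following:*

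*(a) $n=1$ and $\Lambda=e^{O(1/\delta_0)}$.*

*(b) $\Lambda=(e^{1/\delta_0}\log Q)^{O(1)}$, and each $V_t$ depends only on $w_1,\dots,w_{t-1}$.*

**Proof of Lemma 2.** Let $J(a,f)=(-f,a)$ on $\mathbb R^2$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,4]$, vanishes on $[5,\infty)$, and has $|\chi'|\le2$.

*(a)* Take
$$
V(w)=\tfrac\pi2\,\chi\bigl(\delta_0\log(1+\|w\|^2)\bigr)Jw.
$$
Its Jacobian is a skew-symmetric matrix of norm at most $\pi/2$, plus a matrix of norm at most $2\pi\delta_0$. It vanishes for $\|w\|\ge e^{5/(2\delta_0)}$, and its time-one flow is $J$ for $\|w\|\le100$. The claims hold with $U=J$, $\bar a=1$ and $\Lambda=\lceil e^{3/\delta_0}\rceil$.

*(b)* Let $n=\lceil4e^{\pi/(2\delta_0)}\log Q\rceil$ and $\Lambda=n^3$. Define the $n\times n$ matrix $T$ by $T_{tr}=1/(t-r)$ for $t>r$, and $T_{tr}=0$ otherwise. Row and column sums give $\|T\|\le2\log n$. Hilbert's inequality states that $\|T-T^\top\|\le\pi$. Set
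$$
B=\delta_0\,T\otimes J,\qquad S_t=1+\sum_{r<t}\|w_r\|^2,\qquad\chi_t=\chi\Bigl(\frac{\log S_t}{\log n}\Bigr),\qquad V_t(w)=\chi_t\,(Bw)_t.
$$
Each $V_t$ depends only on earlier pairs. The nonzero $V_t$ involve an initial segment of $w$ of norm at most $n^{5/2}$. Hence $\|V\|\le\|B\|n^{5/2}\le\Lambda$.

The Jacobian of $V$ has two parts. The first holds the $\chi_t$ fixed and has norm at most $\|B\|$. Adding its transpose gives $\delta_0T'\otimes J$, where $T'_{tr}=\chi_{\max\{t,r\}}/(t-r)$ for $t\neq r$. Since $1\ge\chi_1\ge\dots\ge\chi_n\ge0$, the matrix $T'$ is a convex combination of leading principal submatrices of $T-T^\top$, padded with zeros. Thus $\|T'\|\le\pi$.

The second part differentiates the cutoffs. In direction $h$,
$$
|\mathrm D\chi_t\,h|\le\frac4{S_t\log n}\Bigl|\sum_{r<t}\langle w_r,h_r\rangle\Bigr|.
$$
For $i\ge0$, let $I_i=\{t:4^i\le S_t<4^{i+1}\}$. Let $h^{(i)}$ be the restriction of $h$ to those $r$ with $r+1\in I_i$. The corresponding restriction of $w$ has norm at most $2^{i+1}$. For $t\in I_i$, the sum above is therefore at most $\sum_{j\le i}2^{j+1}\|h^{(j)}\|$ in absolute value. Triangularity also gives $\sum_{t\in I_i}\|(Bw)_t\|^2\le4^{i+1}\|B\|^2$. By Young's convolution inequality,
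$$
\sum_t\|(Bw)_t\|^2|\mathrm D\chi_t\,h|^2
\le\frac{256\|B\|^2}{\log^2n}\sum_i\Bigl(\sum_{j\le i}2^{j-i}\|h^{(j)}\|\Bigr)^2
\le(64\delta_0)^2\|h\|^2.
$$
This proves properties 1 and 2.

Since $\|B+B^\top\|\le\pi\delta_0$, the singular values of $e^{uB}$ lie in $[1/2,2]$ for $0\le u\le1$. If $\|w\|\le100\sqrt n$, all cutoffs equal one along $e^{uB}w$. Thus property 3 holds with $U=e^B$. As $J^2=-I$, we have $U_{aa}=\cos(\delta_0T)$.

The matrix $T$ is the power series $-\log(1-x)$ evaluated at the lower shift matrix. Hence $U_{aa}$ is the lower triangular Toeplitz matrix formed from the coefficients of
$$
\kappa(x)=\cos\bigl(\delta_0\log(1-x)\bigr)=\sum_{j\ge0}\kappa_jx^j.
$$
On the unit disc, $|\kappa|\le\cosh(\pi\delta_0/2)\le2$, so $|\kappa_j|\le2$. The function vanishes at $x_*=1-e^{-\pi/(2\delta_0)}$.

Let $\tilde a_t=x_*^{n-t}$. Then
$$
|(U_{aa}\tilde a)_t|=x_*^{n-t}\Bigl|\sum_{j<t}\kappa_jx_*^j\Bigr|=x_*^{n-t}\Bigl|\sum_{j\ge t}\kappa_jx_*^j\Bigr|\le\frac{2x_*^n}{1-x_*}\le2nQ^{-4}.
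$$
Since $\|\tilde a\|\ge1$ and $n\le Q$, property 4 holds with $\bar a=\tilde a/\|\tilde a\|$. ∎

**Lemma 3.** *For every large integer $d$, there is a random smooth $O(\sqrt d)$-Lipschitz map $\theta:\mathbb R^d\to\mathbb R^d$ with the following property. Let $u^0,\dots,u^N$ be independent standard Gaussian vectors, independent of $\theta$, where $N\le e^{d/2}$. Replacing $\theta(u^0)$ by an independent uniform point of $[0,2\pi]^d$ changes the law of $(u^i,\theta(u^i))_{i=0}^N$ by at most $e^{-c_0d}$ in TV, for an absolute $c_0>0$.*

**Proof of Lemma 3.** Let $\phi(u)=\bigotimes_{i=1}^d(\cos u_i,\sin u_i)\in\mathbb R^{2^d}$. The vectors $\phi$, $\partial_i\phi$ and $\partial_i\partial_j\phi$ for $i<j$ are orthonormal, and $\partial_i^2\phi=-\phi$. Therefore $\|\mathrm D\phi\,b\|=\|b\|$ and $\|\mathrm D^2\phi[h,b]\|\le2\|h\|\|b\|$.

Let $\Gamma$ be a $d\times2^d$ matrix of independent standard Gaussians. Put $\theta_0(u)=2\pi\Phi(\Gamma\phi(u))$, where the normal distribution function $\Phi$ is applied coordinatewise.

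Fix $u$, and consider the Gaussian process $\langle b',\Gamma\,\mathrm D\phi(u+h)b\rangle$, indexed by unit vectors $b,b'$ and by $\|h\|\le3$. It has variance one, and its canonical metric is at most a constant times the Euclidean metric on $\mathbb R^{3d}$. By the Sudakov–Fernique inequality and Gaussian concentration, its supremum is at most $C_3\sqrt d$ with probability at least $1-e^{-d}$.

Let $\Xi=\{u:\|\Gamma\,\mathrm D\phi(u)\|>C_3\sqrt d\}$. Let $\psi$ be the convolution of $\min\{1,(\operatorname{dist}(\cdot,\Xi)-1)_+\}$ with a smooth probability density supported in the unit ball. Then $\psi$ is $1$-Lipschitz, vanishes on $\Xi$, and equals one at distance at least $3$ from $\Xi$.

Since $\|\theta_0\|\le2\pi\sqrt d$, the map $\theta=\psi\theta_0$ is smooth and $O(\sqrt d)$-Lipschitz. It agrees with $\theta_0$ at every $u^i$, except with probability $(N+1)e^{-d}$. It remains to prove the claim for $\theta_0$.

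Let $\Pi$ project onto the span of $\phi(u^1),\dots,\phi(u^N)$. The matrix $\mathbb E\,\phi(u^0)\phi(u^0)^\top$ is a tensor power, with norm $((1+e^{-2})/2)^d$. Hence
$$
\mathbb E\|\Pi\phi(u^0)\|^2\le N\Bigl(\frac{1+e^{-2}}2\Bigr)^d\le0.94^d.
$$
Given the $u^i$, the vector $\Gamma\phi(u^0)$ is standard Gaussian, so $\theta_0(u^0)$ is uniform. Its mutual information with $(\Gamma\phi(u^i))_{i\ge1}$ is $-\frac d2\log(1-\|\Pi\phi(u^0)\|^2)$. Markov's and Pinsker's inequalities complete the proof. ∎

**Proof of Theorem 2.** Put $\delta_0=\delta/200$. Use Lemma 2(a) for the general statement and Lemma 2(b) for the autoregressive statement. The hypothesis forces $\log Q\ge2C_0$. By taking $C_0$ large, we may therefore assume that $Q$ is large and that Lemma 2 applies. All $o(1)$ terms below tend to zero as $Q\to\infty$, uniformly in $\delta$.

*Step 1: Parameters and base distribution.* Let $\eta=\Lambda^{-C_4}$ for a large absolute integer $C_4$, and set
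$$
\nu=\sqrt d/\eta,\qquad M=d/\eta^4,
$$
where $d$ is the largest integer with $n(2M+1)\le Q$. Then $d\ge Q/\Lambda^{O(1)}$. For large $C_0$, this gives $d\ge\sqrt Q$ and $N\le e^{d/2}$ in both cases.

Order the latent coordinates as
$$
z=(u_1,y_1,a_1,\dots,u_n,y_n,a_n),\qquad u_t,y_t\in\mathbb R^M,\quad a_t\in\mathbb R.
$$
The flow will leave any remaining coordinates unchanged, so we omit them. Let $z\sim\mathbb N(0,I)$ and $\xi=\zeta=\langle\bar a,a\rangle+\zeta_0$, with an independent $\zeta_0\sim\mathbb N(0,1)$. The covariance of $(z,\zeta)$ has eigenvalues $1$ and $(3\pm\sqrt5)/2$. Statement (i) holds for every $H$ of distortion $\delta$.

*Step 2: The flow.* Split each $u_t$ into blocks of size $d$, and apply an independent copy of the map in Lemma 3 to each block. This gives maps $\theta_t:\mathbb R^M\to\mathbb R^M$ with Lipschitz constant $O(\sqrt d)=O(\eta\nu)$. Define
$$
\omega_t=\nu y_t+\theta_t(u_t),\qquad
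f_t=\frac1\nu\sqrt{\frac2M}\sum_{j=1}^M\sin\omega_{tj},\qquad
v_t=\nabla_{y_t}f_t=\sqrt{\frac2M}\,\cos\omega_t.
$$
Since $\nu/\sqrt M=\eta$, the following bounds hold everywhere:
$$
\|v_t\|\le\sqrt2,\qquad\|\nabla_{u_t}f_t\|=O(\eta),\qquad\|\mathrm Dv_t\|=O(\eta). \tag{11}
$$

Choose a smooth nondecreasing function $\varsigma$ of slope at most $3$, with $\varsigma(x)=1$ for $|x-1|\le\eta$ and $\varsigma(x)=x$ for $|x-1|\ge2\eta$. Let $\tilde v_t$ be $v_t$ rescaled to have length $\varsigma(\|v_t\|)$.

Let $E(z)$ be the $Q\times2n$ matrix whose $t$th pair of columns consists of the unit vector of coordinate $a_t$, and $v_t$ placed in block $y_t$. Define $\tilde E$ in the same way from the $\tilde v_t$. Then $\|E-\tilde E\|=O(\eta)$, and $S=\tilde E^\top\tilde E$ is diagonal with $0\preceq S\preceq2I$.

For fixed $z$, put $w=(a,f)$ and solve
$$
\dot b=V(w+Sb),\qquad b(0)=0. \tag{12}
$$
The flow is
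$$
H(z)=z+E(z)\,b(1).
$$
It is smooth, and $\|H(z)-z\|\le\sqrt2\,\Lambda\le Q$.

*Step 3: Distortion.* We have $\|b\|\le\Lambda$ on $[0,1]$ and $\|\mathrm DV\|\le\log\Lambda$. By Gronwall's inequality, the derivatives of $b(1)$ with respect to $w$ and $S$ have norm at most $\Lambda^4$.

Different stages $t$ use disjoint coordinates. Thus (11) gives $\mathrm Dw=\tilde E^\top+O(\eta)$, and the derivatives of $E$ and $S$ in any unit direction have operator norm $O(\eta)$. Consequently,
$$
\mathrm DH(z)=I+\tilde E\,\partial_wb(1)\,\tilde E^\top+O(\eta\Lambda^4). \tag{13}
$$

Freeze $w$ and $\tilde E$, and consider the differential equation $\dot h=\tilde E\,V(w+\tilde E^\top h)$ in $\mathbb R^Q$. Its solution from $h_0$ is $h_0+\tilde Eb$, where $b$ solves (12) with $w+\tilde E^\top h_0$ in place of $w$. The main term of (13) is therefore the Jacobian of its time-one flow at $h_0=0$.

The symmetric part of the derivative of this vector field has norm at most $140\delta_0$. Hence the singular values of the main term lie in $[e^{-140\delta_0},e^{140\delta_0}]$. For large $C_4$, the error in (13) is at most $\delta_0$. All singular values of $\mathrm DH$ thus lie in $[e^{-\delta},e^\delta]$. By Hadamard's global inverse theorem, $H$ is a diffeomorphism, and it has distortion $\delta$.

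In case (b), induction on $t$ in (12) shows that the pair $b_t(1)=(b_t^a,b_t^f)$ depends only on stages before $t$. The outputs at stage $t$ are
$$
u_t,\qquad y_{tj}+b_t^f\sqrt{2/M}\,\cos\bigl(\nu y_{tj}+\theta_{tj}(u_t)\bigr),\qquad a_t+b_t^a.
$$
Each depends only on its own and earlier coordinates, with diagonal derivative $1+O(\eta\Lambda)>0$. So $H$ is autoregressive.

*Step 4: Near independence.* We prove (ii) by changing the law of the new observation five times and adding the TV costs.

*First,* the observations depend on the random maps only through their values at the sampled keys. By Lemma 3, we may replace the phases of the new observation by independent uniform variables, at cost $Qe^{-c_0d}=o(1)$. The new observation is now independent of the training sample. Its angles $\omega_{tj}$ are independent and uniform modulo $2\pi$, and are independent of $(u,y,a,\zeta_0)$.

*Second,* $\|v_t\|^2$ has mean $1$ and variance $1/(2M)$, and $\mathbb E\|w\|^2\le2n$. Except with probability
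$$
\frac{n}{2M\eta^2}+\frac2{10^4}=\frac2{10^4}+o(1),
$$
we therefore have $S=I$ and $\|w\|\le100\sqrt n$. On that event $b(1)=(U-I)w$. At this cost, we may use that formula everywhere. The context becomes $(u,y',a')$, where
$$
a'=U_{aa}a+U_{af}f,\qquad y'_t=y_t+b_t^fv_t,\qquad\|b^f\|\le3\|w\|.
$$

*Third,* condition on $u$, $a$, $\zeta_0$ and all $\sin\omega_{tj}$. These determine $a'$, $\xi$, $b^f$ and each $|v_{tj}|$. The signs of the $v_{tj}$ remain independent and symmetric, and $y$ remains standard Gaussian. The $\chi^2$ divergence of the conditional law of $y'$ from $\mathbb N(0,I)$ is
$$
\prod_{t,j}\cosh\bigl((b_t^fv_{tj})^2\bigr)-1\le\exp\bigl(2\|b^f\|^4/M\bigr)-1.
$$
This tends to zero in probability, because $\mathbb E\|b^f\|^2\le18n$ and $n^2/M\to0$. At cost $o(1)$, we may replace $y'$ by independent Gaussian noise.

*Fourth,* the variables $\nu f_t$ are independent normalized sums of $M$ independent copies of $\sqrt2\sin\omega$. A normalized sum of independent copies of a variable with a density and a finite third moment is within $O(M^{-1/2})$ of the standard Gaussian in TV (Sirazhdinov and Mamatov 1962). We may thus replace $f$ by an independent $\mathbb N(0,\nu^{-2}I)$ vector, at cost $O(n/\sqrt M)=o(1)$.

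*Fifth,* the pair $(a',\xi)$ is now jointly Gaussian, with
$$
\operatorname{Cov}(a')=U_{aa}U_{aa}^\top+\nu^{-2}U_{af}U_{af}^\top\succeq(2\nu)^{-2}I,\qquad
\operatorname{Cov}(a',\xi)=U_{aa}\bar a.
$$
Since $\nu^2\le Q$, its squared multiple correlation is at most $4\nu^2/Q^2\le4/Q$. By Pinsker's inequality, we may make $a'$ and $\xi$ independent at cost $o(1)$.

The total cost is $2\cdot10^{-4}+o(1)\le1/200$, which proves (ii).

*Step 5: Regret.* The centered loss $|x-\xi|-|\xi|$ lies in $[-1,1]$. Its mean is nonnegative when $x$ is independent of $\xi\sim\mathbb N(0,2)$. By (ii), every procedure has expected cost, averaged over $H$, at least
$$
\mathbb E|\xi|-\frac1{100}=\frac2{\sqrt\pi}-\frac1{100}>1.118.
$$

The informed policy that projects $\mu_H(s)$ onto $[-1,1]$ does better. We have $\mathbb E|\zeta_0+x|\le\sqrt{2/\pi}\,(1+x^2/2)$ for every $x$, and a Gaussian integral gives $\mathbb E(|\mu_H(s)|-1)_+^2<0.151$. The cost of this policy is therefore less than $0.859$. The average regret exceeds $1/4$, which proves (iii). ∎

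**Proof of Corollary 1.** The lower bound is Theorem 2(iii). In Theorem 1 we may assume $c\le C_0$, so that $Qe^{-c/\delta}\ge\sqrt Q\ge\log Q$. Then $\log N^\star\le2CQe^{-c/\delta}$. This is at most $Qe^{-c/(2\delta)}$ for all sufficiently small $\delta$. ∎

**Proof of Corollary 2.** *(i)* Use a policy that minimizes the centered newsvendor loss under $\hat{\mathbb P}$. That loss is bounded by one, so the regret under $\mathbb P$ is at most $4\,\mathrm{TV}(\hat{\mathbb P},\mathbb P)$. Apply Theorem 2(iii).

*(ii)* Let $\varphi_H(s)=\mathbb E[\operatorname{sign}\xi\mid s]=2\Phi(\mu_H(s))-1$. This function is $e^\delta$-Lipschitz, and $\varphi_H(s)$ is uniform on $[-1,1]$. Take $N=\lfloor\exp(Qe^{-C_0/\delta})\rfloor$.

By Theorem 2(ii), any estimator with $|\hat\varphi|\le1$ has $\mathbb E[\hat\varphi(s)\operatorname{sign}\xi]\le1/100$. Averaging over $H$, we get
$$
\mathbb E(\hat\varphi(s)-\varphi_H(s))^2\ge\frac13-\frac2{100}>0.31.
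$$
The polynomials of the stated degree form a space $\mathcal F$ of dimension $O(\sqrt N)$. Applying (4) to the truncated least squares estimator gives
$$
0.31\le o(1)+8\sup_H\inf_{P\in\mathcal F}\|P-\varphi_H\|_{L^2}^2.
$$
For large $C_0$, some $H$ therefore has $\inf_{P\in\mathcal F}\|P-\varphi_H\|_{L^2}\ge1/6$. ∎
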